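# Minimax rates and a computational barrier in errors-in-variables regression with a generic design space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonparametric regression in which the regressors are observed with errors but are known to lie in a $q$-dimensional subspace of $\mathbb R^n$. For a subspace spanned by a Gaussian matrix and a regressor of unit variance, we find the minimax $L_2$ rate over Hölder classes, logarithms included, for every smoothness $\beta>0$ and every $2\le q\le n$. The upper bound allows sub-Gaussian errors of unknown law. For Gaussian errors and $q=n^\kappa$, $0<\kappa<1$, the same rate holds conditionally on a typical matrix, uniformly over the normalised designs. For a trigonometric sieve of degree $p=n^\alpha$, $\alpha<1$, with $2\alpha+\kappa>1$, the minimax risk is of order $(p+q\log n)/n$. Assuming the worst-case quantum hardness of lattice problems, no polynomial-time estimator is uniformly consistent in that range. Under the same assumption we find the best polynomial-time exponent over Hölder classes. It can be worse than the minimax exponent only for $\beta<1$.

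*AMS Subject Classification:* Primary 62G08. Secondary 62C20, 68Q17.

*Keywords:* errors in variables, critical dimension, minimax rate, single-index model, continuous learning with errors

## 1 Introduction

Suppose that we observe

$$Y_i=f(X_i)+\varepsilon_i,\qquad Z_i=X_i+\sigma\nu_i,\qquad i=1,\dots,n,\tag{1.1}$$

and wish to estimate $f$. If the regressors have no structure and the $\nu_i$ are normal, a function of smoothness $\beta$ can be recovered only with squared error of order $(\log n)^{-\beta}$ (Fan and Truong, 1993). Belomestny, Klochkov and Spokoiny (2016) avoid this rate by assuming that $\boldsymbol X=(X_1,\dots,X_n)^\top$ lies in, or near, a known *design space*:

$$\boldsymbol X=\Phi\eta,\qquad \Phi\in\mathbb R^{n\times q},\quad \eta\in\mathbb R^q.\tag{1.2}$$

They expand $f$ in $p$ basis functions and treat $\eta$ as a nuisance parameter. They show that a suitable stationary point of the joint likelihood has risk of order $p/n$. For the trigonometric basis their conditions require $(p^3+q)(p+q)^2=o(np)$.

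Three questions remain. How large may $q$ be before the measurement errors affect the rate? What is the best accuracy beyond that point? Is the non-concavity of the likelihood a real obstacle?

We answer them for a generic design space. The entries of $\Phi$ are independent standard normal, so its span is uniformly distributed, and $\|\eta\|=1$. With

$$\delta^2=q/n,\qquad \ell=\log(e+n\delta^{2\beta+1}),$$

the minimax squared error over a Hölder ball is of order

$$r_n^2=n^{-\frac{2\beta}{2\beta+1}}+\min\Big\{(\delta^2/\ell)^\beta,\ \delta^2\log(e/\delta^2)\Big\}.\tag{1.3}$$

The two terms of the minimum have different origins. The $Z_i$ locate each regressor up to an error of size $\delta$, and deconvolution of that error gives the first term.

The second term shows that $f$ can be resolved on scales far below $\delta$. A generic linear space does not contain nonlinear distortions of its own elements. An error in $\eta$ therefore cannot compensate for an error in $f$, and every good global fit to the responses has nearly the right $f$. Under a standard lattice assumption, this improvement of the exponent is not available in polynomial time.

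Model (1.1)–(1.2) is a nonlinear version of the many-instruments model of Bekker (1994). Cattaneo, Jansson and Ma (2019) treat finite-dimensional targets when $q$ is of order $\sqrt n$. Upper bounds for nonparametric regression on an estimated covariate are given by Mammen, Rothe and Schienle (2012) and by Wu et al. (2026); the latter leave minimax lower bounds open. For deconvolution under vanishing noise, see Durot and Mukherjee (2024).

In single-index models, bounds on the *prediction* error are well known (Gaïffas and Lecué, 2007; Alquier and Biau, 2013). For the link itself, Sawaya, Uematsu and Imaizumi (2024) obtain a logarithmic rate by deconvolution when the dimension is proportional to $n$. Computational gaps in learning such models were found by Song, Zadik and Bruna (2021) and Damian et al. (2024). Our target is the univariate function, and the gap appears even though the index can be estimated at a polynomial rate.

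We borrow several devices. The pilot estimator is that of Brillinger (1982). The second moment calculation over a hidden direction follows Diakonikolas, Kane and Stewart (2017). The splitting of Gaussian noise in Lemma 3.4 is used by Brakerski and Döttling (2020). Encoding a lattice problem in a cosine link is due to Song, Zadik and Bruna (2021).

## 2 Main results

Write $\phi_i^\top$ for the rows of $\Phi$, so that $X_i=\phi_i^\top\eta$. The data are $(\phi_i,Z_i,Y_i)$, $i\le n$, with $Y_i=f(X_i)+\varepsilon_i$. Throughout, $\|\eta\|=1$ and $2\le q\le n$. We use the following conditions, where $M$ is a fixed constant.

(i) The triples $(\phi_i,Z_i,\varepsilon_i)$ are i.i.d., $\phi_1\sim N(0,I_q)$, and $(X_1,Z_1,\varepsilon_1)$ is independent of $\phi_1-X_1\eta$.

(ii) $\mathbb E[\exp(t\varepsilon_1)\mid X_1]\le\exp(Mt^2/2)$ for all real $t$.

(iii) $\mathbb E Z_1X_1\ge1/M$ and $\mathbb E\exp(Z_1^2/M)\le2$.

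The measurement error may thus be biased, heteroscedastic and correlated with $\varepsilon_i$, and its law is unknown.

The *Gaussian model* is the special case (1.1) in which $\Phi$, the $\varepsilon_i$ and the $\nu_i$ are independent, and the errors are centred normal with fixed, known, positive variances.

**Main notations.** For functions, $\|\cdot\|$ is the norm of $L_2[0,1]$. The class $\Sigma(\beta,L)$ consists of the functions on $\mathbb R$ whose derivatives of orders $0,\dots,k=\lceil\beta\rceil-1$ are bounded by $L$, and which satisfy
$$|f^{(k)}(x)-f^{(k)}(y)|\le L|x-y|^{\beta-k}.$$
The sieve $\mathcal T(p,L)$ consists of the real trigonometric polynomials of period one and degree at most $p$ that are bounded by $L$. Besides (1.3), we use the rate

$$\bar r_n^2=n^{-\frac{2\beta}{2\beta+1}}+(\delta^2/\ell)^\beta .$$

Constants, including those in $\lesssim$ and $\asymp$, depend only on $\beta,L,M$, the error variances and the fixed exponents below. Estimators may use these quantities. All statements are for sufficiently large $n$.

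### 2.1 Minimax rates

**Theorem 2.1.** *Let $\beta,L>0$ and $2\le q\le n$.*

- *Under (i)–(iii), there is an estimator with $\mathbb E\|\hat f-f\|^2\lesssim r_n^2$ for all $f\in\Sigma(\beta,L)$ and all unit vectors $\eta$.*
- *In the Gaussian model, every estimator satisfies $\sup_{f,\eta}\mathbb E\|\hat f-f\|^2\gtrsim r_n^2$, the supremum being over the same set.*
- *Under (i)–(iii), if $q\ge n^\kappa$ for a fixed $\kappa>0$, a polynomial-time estimator has risk $\lesssim\bar r_n^2$ on this set.*

Here $\eta$ is fixed before $\Phi$ is drawn. In the next result $\Phi$ is frozen and the worst design is chosen afterwards. This is the deterministic setting of Belomestny, Klochkov and Spokoiny (2016).

**Theorem 2.2.** *In the Gaussian model, let $q=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$. For all $\Phi$ outside a set of probability tending to zero,*

$$\inf_{\hat f}\ \sup_{f\in\Sigma(\beta,L)}\ \sup_{\|\eta\|=1}\mathbb E\big[\|\hat f-f\|^2\mid\Phi\big]\asymp r_n^2 .$$

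**Discussion.** Theorem 2.1 identifies the critical dimension of the nuisance parameter. The error-free rate $n^{-2\beta/(2\beta+1)}$ is attainable if and only if

$$q\lesssim n^{\frac{2\beta-1}{2\beta+1}}\quad(\beta\ge1),\qquad\qquad q\lesssim n^{\frac1{2\beta+1}}/\log n\quad(\beta<1).$$

For $q=n^\kappa$ with a larger exponent $\kappa<1$, the risk is of order $(q/(n\log n))^\beta$ if $\beta\ge1$, and $q\log n/n$ if $\beta<1$. For $q\asymp n$ it is of order $(\log n)^{-\beta}$.

The normalisation of $\eta$ fixes the unit of $X$, which (iii) does not identify. In the Gaussian model it can be relaxed to $1/2\le\|\eta\|\le2$. This adds $n^{-\min(\beta,1)}$ to the upper bounds of Theorem 2.1, which is negligible for $\beta\ge1/2$; see Remark 3.1.

### 2.2 Large sieves and computation

**Theorem 2.3.** *In the Gaussian model, let $f\in\mathcal T(p,L)$, $p=\lfloor n^\alpha\rfloor$ and $q=\lfloor n^\kappa\rfloor$, with $\alpha,\kappa\in(0,1)$.*

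- *If $2\alpha+\kappa\le1$, a polynomial-time estimator has risk $\lesssim p/n+p^4q/n^2$, which tends to zero.*
- *If $2\alpha+\kappa>1$, then*
$$\inf_{\hat f}\sup_{f,\eta}\mathbb E\|\hat f-f\|^2\asymp\frac{p+q\log n}{n}.$$
*This rate is attained by global least squares over a net of pairs $(f,\eta)$.*

The second statement depends on the geometry of the design space, as the following example shows.

**Example 2.1.** Take the repeated measurements space, in which $\boldsymbol X$ has an arbitrary constant value on each of $q$ equal groups. Give the group values independent standard normal priors. Given the $Z_i$, they are independent normal with variance of order $\delta^2$. Hence $pX_i \bmod 1$ is within $Ce^{-cp^2\delta^2}$ of the uniform law in total variation. The laws of the data under $f(x)=\pm L\cos(2\pi px)$ are therefore within $Cqe^{-cp^2\delta^2}$ of each other. So no uniformly consistent estimator exists if $2\alpha+\kappa>1$.

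In a generic space the barrier at $p^2q=n$ becomes computational. We use the following standard assumption.

(L) No polynomial-time quantum algorithm solves the worst-case lattice problem GapSVP within a polynomial approximation factor.

A polynomial-time estimator is a randomised algorithm that evaluates $\hat f(x)$ in time polynomial in $n$. As usual, real numbers are handled with polynomially many bits.

**Theorem 2.4.** *Assume (L). In the Gaussian model, let $q=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$. No polynomial-time estimator achieves either of the following with probability at least $2/3$, for all large $n$ and all $(f,\eta)$:*

- *$\|\hat f-f\|\le\bar r_nn^{-\epsilon}$ on $\Sigma(\beta,L)$, for a fixed $\epsilon>0$;*
- *$\|\hat f-f\|\le L/2$ on $\mathcal T(\lfloor n^\alpha\rfloor,L)$, where $2\alpha+\kappa>1$.*

Thus, under (L), $\bar r_n$ has the best polynomial-time exponent. This differs from the minimax exponent exactly when $\beta<1$ and $\kappa>(2\beta-1)/(2\beta+1)$. For $\beta=1/2$ and $q=n^{0.4}$, the minimax risk is of order $n^{-1/2}$, while the best polynomial-time risk is $n^{-0.3+o(1)}$.

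### 2.3 Application to single-index models

The response can serve as its own proxy. Suppose that only $(\phi_i,Y_i')$ are observed, where

$$Y_i'=F(\phi_i^\top\eta)+\varepsilon_i',\qquad F(x)=x+f(x).\tag{2.1}$$

The $\varepsilon'_i$ are i.i.d. centred normal with fixed positive variance, independent of $\Phi$.

**Proposition 2.5.** *Let $f\in\Sigma(\beta,L)$ with $L\le1/2$, and $2\le q\le n$. The minimax squared $L_2[0,1]$ risk for the link $F$ in (2.1) is of order $r_n^2$. The last statement of Theorem 2.1 and the first statement of Theorem 2.4 also hold in this model, under their respective assumptions.*

## 3 Proofs

We first analyse two estimators, then prepare the lower bounds, and then prove the statements in order. Every estimator of $f$ is truncated to $[-L,L]$, so an exceptional event contributes at most a constant times its probability. In the Gaussian model we rescale $Y$ so that $\operatorname{Var}\varepsilon_i=1$, and take $\nu_i$ standard normal.

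### 3.1 Main objects

Let $\gamma$ be the standard normal density, $\|\cdot\|_\gamma$ the norm of $L_2(\gamma)$, and $\mathsf e(x)=\exp(2\pi\mathrm ix)$. With $m=\lfloor n/2\rfloor$, put

$$b=\frac1m\sum_{i\le m}Z_i\phi_i,\qquad A=\frac1m\sum_{i\le m}Z_iX_i,\qquad S^2=\frac1m\sum_{i\le m}Z_i^2 .$$

By (i), $b=A\eta+Sm^{-1/2}\zeta$, where $\zeta$ is standard normal on $\eta^\perp$ and independent of $(A,S)$. By (iii) and Bernstein's inequality, $A\ge1/(2M)$ and $S^2\le C$ outside an event of probability $Ce^{-cn}$. Hence $\bar\eta=b/\|b\|$ satisfies

$$\mathbb E\|\bar\eta-\eta\|^2\lesssim\delta^2.\tag{3.1}$$

Define the observable quantities $\hat A,\hat s$ and the ratio $\lambda$ by

$$\hat A^2=\big(\|b\|^2-S^2(q-1)/m\big)_+,\qquad \hat s^2=\|b\|^2/\hat A^2-1,\qquad\lambda=A/\hat A .$$

Suppose $q\ge n^\kappa$. Let $\Omega$ be the event that $A\ge1/(2M)$, $S^2\le C$ and $|\|\zeta\|^2-q+1|\le q^{3/4}$. Then $\mathbb P(\Omega^c)\lesssim1/n$. On $\Omega$ we have $\hat A^2-A^2=S^2(\|\zeta\|^2-q+1)/m$. Consequently,

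$$\hat s^2\le C_1\delta^2\ \text{ and }\ |\lambda-1|\lesssim\delta^2q^{-1/4}\ \text{ on }\Omega,\qquad \mathbb E(\lambda-1)^2\mathbf 1_\Omega\lesssim q/n^2.\tag{3.2}$$

### 3.2 The deconvolution estimator

Let $G(t)=\int e^{\mathrm itx}f(x)\gamma(x)\,dx$. For $i>m$ put $W_i=\phi_i^\top b/\hat A$, and define

$$\hat G(t)=\frac{e^{\hat s^2t^2/2}}{n-m}\sum_{i>m}Y_ie^{\mathrm itW_i},\qquad \hat f_T(x)=\frac1{2\pi\gamma(x)}\int_{-T}^Te^{-\mathrm itx}\hat G(t)\,dt .$$

Set $\hat f_T=0$ if $\hat A=0$ or $\hat s^2>C_1\delta^2$. For the values of $T$ used below, this estimator is computable in polynomial time.

**Lemma 3.1.** *Assume (i)–(iii), $\|f\|_\gamma\lesssim1$, $q\ge n^\kappa$, $T\ge1$ and $\delta^2T^2\lesssim\log n$. On $\Omega$ we have $|\lambda-1|T^2\le1$. Moreover, given the first $m$ observations, the expectation of $\|\hat f_T-f\|^2$ on $\Omega$ is at most a constant times*

$$\frac Tne^{C_1\delta^2T^2}+\int_{|t|>T}|G|^2+(\lambda-1)^2\int_{|t|\le2T}t^4|G|^2+\int|G(\lambda t)-G(t)|^2dt .\tag{3.3}$$

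*Proof.* The first claim follows from (3.2). Given the first half of the sample, $W_i-\lambda X_i$ is centred normal with variance $\hat s^2+1-\lambda^2$. By (i), it is independent of $(X_i,Y_i)$. So $\hat G(t)$ has conditional mean $G(\lambda t)e^{(\lambda^2-1)t^2/2}$ and variance $\lesssim e^{\hat s^2t^2}/n$. For $|t|\le T$, its bias is at most
$$C|\lambda-1|t^2|G(\lambda t)|+|G(\lambda t)-G(t)|.$$
Apply Plancherel's identity, and use that $\gamma$ is bounded below on $[0,1]$. □

Now let $f\in\Sigma(\beta,L)$ and $k=\lceil\beta\rceil-1$. A shift by $u\in(0,1]$ changes $(f\gamma)^{(k)}$ by $O(u^{\beta-k})$ in $L_2(\mathbb R)$. Taking $u=1/R$ gives

$$\int_{R\le|t|\le2R}|G|^2\lesssim R^{-2\beta},\qquad R\ge1 .$$

Summing over dyadic $R$, the second term of (3.3) is $\lesssim T^{-2\beta}$. Likewise, the third is
$$\lesssim(\lambda-1)^2(T^{4-2\beta}+T)\le T^{-2\beta}+(\lambda-1)^2T.$$
The fourth equals $2\pi\int|\lambda^{-1}(f\gamma)(x/\lambda)-(f\gamma)(x)|^2dx$, which is
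$$\lesssim|\lambda-1|^{2\min(\beta,1)}\le T^{-2\beta}+(\lambda-1)^2.$$
By (3.2), the risk is $\lesssim T^{-2\beta}+(T/n)e^{C_1\delta^2T^2}$.

Put $N=n\delta^{2\beta+1}$ and choose

$$T=\min\big\{n^{1/(2\beta+1)},\ \delta^{-1}\sqrt{\ell/(2C_1)}\big\}.$$

Then $T\to\infty$, and
$$T^{2\beta+1}n^{-1}e^{C_1\delta^2T^2}\lesssim\min\{1,\ell^{\beta+1/2}/N\}\sqrt{e+N}\lesssim1.$$
Therefore

$$\mathbb E\|\hat f_T-f\|^2\lesssim T^{-2\beta}\asymp\bar r_n^2.\tag{3.4}$$

### 3.3 Global least squares

The next lemma shows that an error in the index cannot hide an error in the function.

**Lemma 3.2.** *If $\eta,\eta'$ are unit vectors with $\eta^\top\eta'\ge-1/2$, then for all $f,g\in L_2(\gamma)$,*

$$\|f-g\|_\gamma^2\le4\,\mathbb E\big(f(\phi_1^\top\eta)-g(\phi_1^\top\eta')\big)^2 .$$

*Proof.* Let $\rho=\eta^\top\eta'$, and let $f_j,g_j$ be the coefficients in the orthonormal Hermite basis. The expectation equals

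$$\sum_j(f_j^2+g_j^2-2\rho^jf_jg_j)=\sum_j\Big[\frac{1+\rho^j}2(f_j-g_j)^2+\frac{1-\rho^j}2(f_j+g_j)^2\Big].$$

It remains to note that $-1/2\le\rho^j\le1$. □

We also need a standard oracle inequality.

**Lemma 3.3.** *Let $Y_i=g_0(\phi_i)+\varepsilon_i$, $i\le n$, where the pairs $(\phi_i,\varepsilon_i)$ are independent and $\mathbb E[e^{t\varepsilon_i}\mid\phi_i]\le e^{Mt^2/2}$. The $\phi_i$ may be deterministic. Put $\|g\|_P^2=n^{-1}\sum_i\mathbb Eg(\phi_i)^2$. Let $\hat g$ be the least squares estimator over a finite class $\mathcal G$ of functions bounded by $L$. For every $g^*\in\mathcal G$,*

$$\mathbb E\|\hat g-g^*\|_P^2\lesssim\|g_0-g^*\|_P^2+\frac1n\log\sum_{g\in\mathcal G}e^{-cn\|g-g^*\|_P^2}.$$

*Proof.* For $d=g-g^*$, put $D(g)=\sum_i\{d(\phi_i)^2/2-2\varepsilon_id(\phi_i)\}$. The definition of $\hat g$ gives $D(\hat g)\le2\sum_i(g_0-g^*)(\phi_i)^2$. Take $t=1/(8M)$. Since $|d|\le2L$,

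$$\mathbb Ee^{-tD(g)}\le\prod_i\mathbb Ee^{-d(\phi_i)^2/(32M)}\le e^{-2cn\|d\|_P^2}.$$

Hence $\mathbb E\exp\{cn\|\hat g-g^*\|_P^2-tD(\hat g)\}$ is bounded by the sum in the statement. Apply Jensen's inequality. □

Given a finite set of functions $\mathcal F$ and a finite set of unit vectors $\mathcal N$, let

$$\mathcal G=\{\phi\mapsto g(\phi^\top\eta'):g\in\mathcal F,\ \eta'\in\mathcal N\}.$$

Compute the least squares pair $(\tilde f,\tilde\eta)$ from the observations $i>m$. If $\tilde\eta^\top\bar\eta<0$, replace it by $(\tilde f(-\,\cdot),-\tilde\eta)$, which gives the same fit. By (3.1), $\tilde\eta^\top\eta\ge-1/2$ with probability $1-O(\delta^2)$. On this event Lemma 3.2 converts the prediction bound of Lemma 3.3 into a bound for $\tilde f-f$.

The class $\Sigma(\beta,L)$ is covered by $\exp(Cn^{1/(2\beta+1)})$ brackets of $L_2(\gamma)$-width $n^{-\beta/(2\beta+1)}$ (van der Vaart and Wellner, 1996, Corollary 2.7.4). We take their endpoints bounded by $L$, and let $\mathcal F$ contain one member of the class from each bracket. Let $\mathcal N$ be a minimal net of the sphere with mesh $\delta^{1/\min(\beta,1)}$, so that $\log|\mathcal N|\lesssim q\log(e/\delta^2)$. The squared approximation error is $\lesssim n^{-2\beta/(2\beta+1)}+\delta^2$. Thus

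$$\mathbb E\|\tilde f-f\|^2\lesssim n^{-\frac{2\beta}{2\beta+1}}+\delta^2\log(e/\delta^2).\tag{3.5}$$

### 3.4 Auxiliary lemmas for the lower bounds

We work in the Gaussian model, with $\eta$ uniform on the sphere. The first lemma replaces the proxies by a more informative vector that is independent of $\Phi$. For an independent $\xi\sim N(0,I_q)$, put

$$H=\eta+\frac{\sigma}{4\sqrt n}\,\xi,\qquad v=H/\|H\|,\qquad\rho=\eta^\top v,\qquad\tau=\sqrt{1-\rho^2}.$$

**Lemma 3.4.** *Let $q\to\infty$.*

- *Given $(H,\rho)$, we have $\eta=\rho v+\tau u$ with $u$ uniform on the unit sphere of $v^\perp$.*
- *There is $c_\sigma>0$ such that $\mathbb P(\tau\ge c_\sigma\delta)\to1$.*
- *From $(H,\Phi)$ alone one can generate, in polynomial time, a vector $\boldsymbol Z'$ such that $(\eta,\Phi,\boldsymbol Z',\boldsymbol Y)$ and $(\eta,\Phi,\boldsymbol Z,\boldsymbol Y)$ are at total variation distance $o(1)$, uniformly in $f$.*

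*Proof.* The conditional density of $\eta$ given $H$ depends on $\eta$ only through $\eta^\top H$. This gives the first claim.

The component of $H$ along $\eta$ tends to one in probability. The orthogonal component has squared length $(1+o_P(1))\sigma^2\delta^2/16$. This gives the second claim.

With probability tending to one, $\|\Phi\|_{\rm op}\le4\sqrt n$. On this event, add to $\Phi H$ a centred normal vector with covariance $\sigma^2(I_n-\Phi\Phi^\top/(16n))$. Given $(\eta,\Phi,\boldsymbol Y)$, the result has law $N(\Phi\eta,\sigma^2I_n)$. □

Fix $(H,\rho)$, and let $P_f$ be the law of $(\Phi,\boldsymbol Y)$ after averaging over $u$. Rapid oscillation of $f$ is not enough to hide it, since low frequencies of $f^2,f^3,\dots$ appear in the higher moments of $Y$. We therefore use functions whose nonlinear transforms, apart from a constant, also have only high frequencies.

Call a smooth function $B$ of period one *$K$-inner* if $|B|=1$ and its spectrum lies in $[K,\infty)$.

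**Lemma 3.5.** *Let $q\ge4$, $\tau K\ge\omega\ge4$, $0<a\le1/2$ and $256na^2\le q\log\omega$. There is a law $Q$ such that, for every $K$-inner $B$ and $f=a\operatorname{Re}B$,*

$$\mathrm{KL}(P_f,Q)\le32na^2e^{-\omega^2/2}+\log3 .$$

*Proof.* Under $Q$, let the $Y_i$ be i.i.d. and independent of $\Phi$, with density
$$p_0(y)=\int_0^1\gamma(y-a\cos2\pi t)\,dt.$$
Put $\Lambda(y,x)=\gamma(y-f(x))/p_0(y)-1$. Expanding $\gamma(y-a\cos2\pi t)$ in a Fourier series in $t$ gives

$$\Lambda(y,x)=\sum_{j\ne0}c_j(y)B(x)^j .$$

For $j\ge1$ the spectrum of $B^j$ lies in $[jK,\infty)$, and $B^{-j}=\overline{B^j}$. So the Fourier coefficients $\Lambda_k(y)$ of $\Lambda(y,\cdot)$ vanish for $|k|<K$. Convexity of the $\chi^2$-divergence in its second argument gives

$$\sum_k\mathbb E_Q|\Lambda_k(Y_1)|^2=\int_0^1\mathbb E_Q\Lambda(Y_1,x)^2dx\le e^{4a^2}-1\le8a^2 .$$

Take two values $u,u'$ of the hidden direction, and put $r=u^\top u'$. The corresponding regressors $X,X'$ are standard normal with correlation $R=\rho^2+\tau^2r$. Hence $1-|R|\ge\tau^2(1-|r|)$. For $|k|,|l|\ge K$,

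$$\mathbb E\,\mathsf e(kX-lX')=e^{-2\pi^2(k^2+l^2-2Rkl)}\le e^{-(|k|-|l|)^2}e^{-\omega^2(1-|r|)} .$$

The row sums of the matrix $(e^{-(|k|-|l|)^2})_{k,l}$ are at most 4. Therefore

$$|\mathbb E_Q\Lambda(Y_1,X)\Lambda(Y_1,X')|\le32a^2e^{-\omega^2(1-|r|)} .$$

Also $\mathbb E_Q\Lambda(Y_1,x)=0$ for every $x$. With $\Xi=32na^2$ and independent $u,u'$, we obtain

$$\mathbb E_Q(dP_f/dQ)^2\le\mathbb E\exp\big(\Xi e^{-\omega^2(1-|r|)}\big).$$

The variable $1-r^2$ has law $\mathrm{Beta}((q-2)/2,1/2)$, so $\mathbb P(|r|>x)\le(1-x^2)^{(q-2)/2}$. Splitting at $|r|=1/2$ and $|r|=1-1/\omega$ bounds the last expectation by

$$\exp(\Xi e^{-\omega^2/2})+(3/4)^{(q-2)/2}\exp(\Xi e^{-\omega})+(2/\omega)^{(q-2)/2}e^{\Xi}.$$

Since $\Xi\le(q\log\omega)/8$, $q\ge4$ and $\omega\ge4$, each of the last two terms is at most one. Finally, $\mathrm{KL}(P_f,Q)\le\log\mathbb E_Q(dP_f/dQ)^2$. □

Finite Blaschke products supply exponentially many such functions.

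**Lemma 3.6.** *For every integer $K\ge16$ there are two families, each of cardinality at least $e^{cK}$:*

(a) *trigonometric polynomials $w$ with spectrum in $[1,K]$ and $|w|\le1$, whose pairwise distances are at least $1/4$;*

(b) *$K$-inner functions $B$ with $|B^{(j)}|\le C_jK^j$ for all $j$, whose real parts have pairwise distances at least $c$.*

*Proof.* Let $J=\lfloor K/2\rfloor$ and $D(x)=|J^{-1}\sum_{k=0}^{J-1}\mathsf e(kx)|^2$. Then $D\ge0$ and $\sum_{j=0}^{J-1}D(x-j/J)=1$. For $\theta\in\{0,1\}^J$ put

$$w_\theta(x)=\mathsf e(Jx)\sum_j\theta_jD(x-j/J).$$

This has the required spectrum and bound. If $\hat d$ is the discrete Fourier transform of $\theta-\theta'$, then

$$\|w_\theta-w_{\theta'}\|^2=\frac1{J^2}\sum_{k=0}^{J-1}|\hat d(k)|^2\big[(1-k/J)^2+(k/J)^2\big]\ge\frac1{2J}\sum_j|\theta_j-\theta'_j| .$$

The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives at least $2^{J/8}$ strings with pairwise Hamming distances at least $J/8$. This proves (a).

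For a small absolute constant $t>0$, put

$$B_w(x)=\mathsf e(2Kx)\,\frac{1+t\overline{w(x)}}{1+tw(x)} .$$

Its modulus is one. Expanding the denominator in a geometric series shows that its spectrum lies in $[K,\infty)$. Bernstein's inequality for trigonometric polynomials gives the derivative bounds.

For two members $w_1,w_2$ of family (a) and $d=w_1-w_2$,

$$\operatorname{Re}(B_{w_1}-B_{w_2})(x)=2t\sin(4\pi Kx)\operatorname{Im}d(x)+O(t^2|d(x)|).$$

The spectrum of $d$ lies in $[1,K]$, so the leading term has norm $t\|d\|$. This proves (b). □

We use Fano's inequality in the following form. Suppose $m_0$ laws are all within divergence $D$ of one law $Q$. Then every test among them has average error probability at least $1-(D+\log2)/\log m_0$.

### 3.5 Proof of Theorem 2.1

The last statement is (3.4). If $q<n^{1/(4\beta+2)}$, the first statement follows from (3.5). Otherwise, use whichever of (3.4) and (3.5) gives the smaller bound.

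For the lower bound, first fix any $\Phi$ and $\eta$, and take $f=a\operatorname{Re}w$ with $w$ from Lemma 3.6(a). These functions are $a/6$-separated. Their divergences from $f=0$ are at most $na^2/2$. Hence, for $a=c\sqrt{K/n}$, every estimator satisfies

$$\max_f\mathbb P\big(\|\hat f-f\|^2\ge c'K/n\mid\Phi\big)\ge1/2.\tag{3.6}$$

The same holds without conditioning on $\Phi$. For $K=\lceil n^{1/(2\beta+1)}\rceil$ and small $c$, the family lies in $\Sigma(\beta,L)$. This gives the first term of (1.3).

Let $\varrho^2$ denote the minimum in (1.3). We may assume $\varrho^2\ge n^{-2\beta/(2\beta+1)}$. Then $q\to\infty$ and $N=n\delta^{2\beta+1}\ge1$. Also $\varrho\to0$. Put

$$K=\lceil C_2\varrho^{-1/\beta}\rceil,\qquad\omega=c_\sigma\delta K,\qquad a=c_1\varrho .$$

Since $\delta K\ge C_2\sqrt\ell$, we can choose $C_2\ge1$ so that $\omega\ge4$ and $\omega^2\ge4\ell$. For small $c_1$, the functions $a\operatorname{Re}B$ from Lemma 3.6(b) lie in $\Sigma(\beta,L)$.

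We check that $\varrho^2\lesssim\delta^2\log\omega$. For $\beta\ge1$ this follows from $\varrho\le\delta$. For $\beta<1$ we have
$$\varrho^2\le\delta^2\log(e/\delta^2)\lesssim\delta^{1+\beta},$$
so $\omega\gtrsim\delta^{-(1-\beta)/(2\beta)}$. Together with $\omega\ge4$, this gives $\log\omega\gtrsim\log(e/\delta^2)$, as required.

Hence, for small $c_1$, Lemma 3.5 applies whenever $\tau\ge c_\sigma\delta$. We have $n\varrho^2\le N/\delta\le NK$ and $e^{-\omega^2/2}\le N^{-2}$. Therefore

$$\mathrm{KL}(P_f,Q)\le32c_1^2K/N+\log3.\tag{3.7}$$

There are at least $e^{cK}$ hypotheses, they are $ca$-separated, and $K\to\infty$. For small $c_1$, Fano's inequality applied conditionally on $(H,\rho)$ shows that every estimator based on $(H,\rho,\Phi,\boldsymbol Y)$ has Bayes risk $\gtrsim\varrho^2$. Lemma 3.4 transfers the bound on the error probability to the original data. □

**Remark 3.1.** In the Gaussian model, suppose $s=\|\eta\|\in[1/2,2]$ is unknown. Estimate $f(s\,\cdot)$ on $[0,2]$ as above; the upper bounds hold on any fixed interval. The statistic $\hat A$, truncated to $[1/2,2]$, estimates $s$ with mean squared error $O(1/n)$. Dividing the argument by it adds $O(n^{-\min(\beta,1)})$ to the risk.

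### 3.6 Proof of Theorem 2.2

**Lower bound.** Inequality (3.6) holds for every $\Phi$. It suffices unless $\kappa>(2\beta-1)/(2\beta+1)$ and $\varrho^2\ge n^{-2\beta/(2\beta+1)}$. In that case $N\to\infty$, so the bound (3.7) is $o(K)$. The Bayes test then errs with probability tending to one. Its conditional error probability given $\Phi$ is therefore at least $1/2$, outside a set of vanishing probability.

**Typical matrices.** Let $\Pi$ be the projector on the span of $\Phi$, and $\Delta=\delta^2\log n$. With probability tending to one, the following properties hold.

(E1) The singular values of $\Phi$ lie in $[\sqrt n/2,2\sqrt n]$, and $\max_i\|\phi_i\|^2\le2q$. In particular, $\Pi_{ii}\le8\delta^2$.

(E2) For all unit vectors $\eta$ and all intervals $I$, with $\gamma(I)=\int_I\gamma$,
$$\big|n^{-1}\#\{i:\phi_i^\top\eta\in I\}-\gamma(I)\big|\lesssim\sqrt{\gamma(I)\Delta}+\Delta .$$

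Property (E1) is standard Gaussian concentration. Property (E2) is the relative Vapnik–Chervonenkis inequality for slabs, whose VC dimension is $O(q)$ (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1).

Fix such a $\Phi$. The ordinary least squares estimator $\hat\eta$ from $\boldsymbol Z$ satisfies $\mathbb E\|\hat\eta-\eta\|^2\lesssim\delta^2$ for every $\eta$.

**The case $\beta<1$.** Here $r_n^2$ has the order of the right side of (3.5). Use the nets of Section 3.3. Consider all differences of two elements of $\mathcal G$, and all bracket widths composed with an index from $\mathcal N$. By Bernstein's inequality and a union bound, we may also assume that each such function $g$ satisfies

$$\Big|n^{-1}\sum_ig(\phi_i)^2-\mathbb Eg(\phi)^2\Big|\le\tfrac12\mathbb Eg(\phi)^2+Cr_n^2,\qquad\phi\sim N(0,I_q).\tag{3.8}$$

By (E1), Hölder continuity and (3.8), every $f(\phi^\top\eta)$ is within $Cr_n$ of some $g^*\in\mathcal G$ in both the empirical and the Gaussian norm. Apply Lemma 3.3 to the whole sample, with deterministic $\phi_i$. Return to the Gaussian norm by (3.8), choose the sign using $\hat\eta$, and apply Lemma 3.2. This gives the bound.

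**The case $\beta=1$, $\kappa\le1/3$.** Divide $[0,1]$ into bins of length $h\asymp n^{-1/3}$. On each bin, average the $Y_i$ for which $\phi_i^\top\hat\eta$ falls in it. With probability $1-O(\delta^2)$ we have $\|\hat\eta\|\in[1/2,2]$, and then (E2) puts at least $cnh$ points in every bin. The risk is

$$\lesssim h^2+(nh)^{-1}+n^{-1}\mathbb E\|\Phi(\hat\eta-\eta)\|^2+\delta^2\lesssim n^{-2/3}.$$

**The remaining cases.** Now $\beta\ge1$, so $r_n=\bar r_n$. We use a local polynomial estimator with the complex-noise correction of Stefanski (1989). Put

$$T=\min\{n^{1/(2\beta+1)},\ c_2\delta^{-1}\sqrt{\log n}\},$$

where $c_2\le1$ is chosen below. We have $T\Delta\to0$. In the present cases, also $T^3/n\le n^{-2c_3}$ for some $c_3>0$ independent of $c_2$.

Draw $\xi'\sim N(0,I_n)$. The vectors $\boldsymbol X^\pm=\Pi(\boldsymbol Z\pm\sigma\xi')$ are independent, each with law $N(\boldsymbol X,2\sigma^2\Pi)$. For a polynomial or a band-limited Schwartz function $U$, define

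$$U^{[i]}(y)=\int U\big(y+\mathrm i\sigma\sqrt{2\Pi_{ii}}\,t\big)\gamma(t)\,dt .$$

In the expansion of $U^{[i]}(X_i^\pm)$ in Wick powers of $X_i^\pm-X_i$, the $j$th coefficient is $U^{(j)}(X_i)/j!$. Thus

$$\mathcal S=\sum_iU_i^{[i]}(X_i^+)V_i^{[i]}(X_i^-)$$

has mean $\sum_iU_i(X_i)V_i(X_i)$. Its chaos component of bidegree $(j,j')$ has variance

$$\frac{(2\sigma^2)^{j+j'}}{j!\,j'!}\ d_{jj'}^\top\,\Pi^{\circ(j+j')}\,d_{jj'},\qquad d_{jj'}=\big(U_i^{(j)}(X_i)V_i^{(j')}(X_i)\big)_{i\le n},$$

where $\circ$ denotes the entrywise power. Schur's inequality gives $\|\Pi^{\circ j}\|_{\rm op}\le(8\delta^2)^{j-1}$.

For $s\ge2$, Gaussian hypercontractivity (Janson, 1997, Chapter 5) bounds $\|\mathcal S-\mathbb E\mathcal S\|_{L_s}^2$ by the sum of these variances, weighted by $(s-1)^{j+j'}$. Consequently, if $\|d_{jj'}\|^2\le D(2T)^{2(j+j')}$ for all $j+j'\ge1$, then

$$\|\mathcal S-\mathbb E\mathcal S\|_{L_s}^2\le CsDT^2e^{Cs\delta^2T^2}.\tag{3.9}$$

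Let $\psi$ have a real, even, smooth Fourier transform, supported in $[-1,1]$ and equal to one near zero. For $l\le k=\lceil\beta\rceil-1$, put $\psi_l=(-1)^l\psi^{(l)}/l!$. Then

$$\int\psi_l(u)u^{l'}du=\mathbf 1\{l=l'\},\qquad|\psi_l^{(j)}(u)|\le C2^j(1+|u|)^{-\beta-2}.$$

Fix $x\in[0,1]$. Let $U_l(y)=(T/n)\psi_l(T(y-x))$ and $V_l(y)=(T(y-x))^l$. Solve $\Gamma\hat\theta=z$, where

$$\Gamma_{ll'}=\sum_iU_l^{[i]}(X_i^+)V_{l'}^{[i]}(X_i^-),\qquad z_l=\sum_iU_l^{[i]}(X_i^+)Y_i .$$

Estimate $f(x)$ by $\hat\theta_0$, or by zero if $\Gamma$ is singular.

By (E2) and $T\Delta\to0$, we have $\sum_i(1+T|X_i-x|)^{-2}\lesssim n/T$ and $\mathbb E\Gamma\to\gamma(x)I$, uniformly in $x$ and $\eta$. So (3.9) applies to each entry of $\Gamma$ with $D=CT/n$. Fix $s\ge\max(2,2/c_3)$, and then take $c_2$ so small that $e^{Cs\delta^2T^2}\le n^{c_3}$. By Markov's inequality, $\|\Gamma^{-1}\|_{\rm op}\le C$ with probability $1-O(1/n)$.

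Let $P=\sum_l\theta_lV_l$ be the Taylor polynomial of $f$ at $x$, so that $\theta_0=f(x)$. Then

$$(z-\Gamma\theta)_l=\sum_iU_l^{[i]}(X_i^+)\big(f(X_i)-P^{[i]}(X_i^-)\big)+\sum_iU_l^{[i]}(X_i^+)\varepsilon_i .$$

The first sum has mean $O(T^{-\beta})$. Since $\beta\ge1$, for every $j'\ge0$ the $j'$th derivative of $f(X_i)-P(\cdot)$ at $X_i$ is bounded by $CT^{j'-1}(1+T|X_i-x|)^\beta$. So (3.9) applies with $D=C/(nT)$, and the variance of the first sum is $\lesssim(T/n)e^{C\delta^2T^2}$. The variance of the second sum is
$$\sum_i\sum_j(2\sigma^2\Pi_{ii})^jU_l^{(j)}(X_i)^2/j!,$$
which satisfies the same bound.

The risk at $x$ is therefore $\lesssim T^{-2\beta}+(T/n)e^{C\delta^2T^2}$. If $\kappa\le(2\beta-1)/(2\beta+1)$, then $T=n^{1/(2\beta+1)}$ and $\delta T\le1$. Otherwise $T^{2\beta+1}/n$ is polynomially small and $\ell\asymp\log n$, and we decrease $c_2$ if necessary. In both cases the risk is $\lesssim T^{-2\beta}\asymp r_n^2$. Integration over $x$ completes the proof. □

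### 3.7 Proof of Theorem 2.3

Let $2\alpha+\kappa\le1$, and apply Lemma 3.1 with $T=4\pi p$, so that $\delta T\lesssim1$. Here
$$G(t)=\sum_{|j|\le p}f_je^{-(t+2\pi j)^2/2},\qquad |f_j|\le L.$$
The four terms of (3.3) are respectively $O(p/n)$, $O(p^2e^{-cp^2})$, $O((\lambda-1)^2p^4)$ and $O((\lambda-1)^2p^2)$. Now use (3.2), and note that $p^4q/n^2\le1/q$.

Let $2\alpha+\kappa>1$. In Section 3.3, take a minimal net $\mathcal N$ of mesh $n^{-2}$. Let $\mathcal F$ be a maximal $\sqrt{p/n}$-separated subset of $\mathcal T(p,L)$ in $L_2(\gamma)$. The squared approximation error is $O(p/n)$.

For a fixed index, the corresponding elements of $\mathcal G$ lie in a linear space of dimension $2p+1$. At most $(2j+3)^{2p+1}$ of them are within $(j+1)\sqrt{p/n}$ of $g^*$. The sum in Lemma 3.3 is therefore at most

$$|\mathcal N|\sum_{j\ge0}(2j+3)^{2p+1}e^{-cj^2p}\le e^{C(p+q\log n)} .$$

This proves the upper bound.

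The lower bound $p/n$ is (3.6) with $K=p$. For the other term, take $K=\lceil p/2\rceil$ and the $K$-inner functions $\mathsf e(jx)$, $K\le j\le p$. Now $\omega=c_\sigma\delta K$ grows as a power of $n$. So Lemma 3.5 applies with $a^2=cq\log n/n$, and it gives bounded divergences. The hypotheses are at mutual distance $a$, and their number tends to infinity. Fano's inequality and Lemma 3.4 finish the proof. □

### 3.8 Proof of Theorem 2.4

We use the following case of the theorem of Bruna, Regev, Song and Tang (2021, Corollary 3.2), written for standard normal inputs. Fix an integer $A_0\ge1$. One is given polynomially many pairs $(x_i,z_i)$ with independent $x_i\sim N(0,I_k)$. Either the $z_i$ are independent and uniform on $[0,1)$, or

$$z_i=\sqrt k\,x_i^\top w+k^{-A_0}e_i\pmod1,\tag{3.10}$$

where $w$ is a hidden uniform unit vector and the $e_i$ are independent standard normal. Under (L), no algorithm running in time polynomial in $k$ distinguishes the two cases with constant advantage.

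If $\kappa\le(2\beta-1)/(2\beta+1)$, the first statement already follows from (3.6). In all other cases, suppose that the estimator exists. Put

$$n=k^{A_0},\qquad K=\lceil\sqrt k/(c_\sigma\delta)\rceil,\qquad\tau_0=\sqrt k/K\le c_\sigma\delta .$$

For the Hölder class take $a=cK^{-\beta}$, and for the sieve take $a=L$. We have $K\asymp n^{1/(2A_0)}/\delta$. So, if $A_0$ is large enough:

- $k\le q-2$;
- both functions $\pm a\cos(2\pi Kx)$ belong to the class;
- the assumed error of the estimator is at most $a/2$.

We build a data set from $n$ pairs $(x_i,z_i)$. Draw $(H,\rho)$ as in Lemma 3.4; we may ignore the event $\tau<c_\sigma\delta$. Draw a uniform orthonormal frame of $k+1$ vectors in $v^\perp$. Call the first vector $u_0$, and let the others be the columns of a matrix $O$. Put

$$\eta_0=\rho v+\sqrt{\tau^2-\tau_0^2}\;u_0,\qquad\phi_i=Ox_i+(I-OO^\top)g_i,$$

with independent $g_i\sim N(0,I_q)$. Generate $\boldsymbol Z'$ from $(H,\Phi)$ by Lemma 3.4. Finally, draw a uniform sign $\varsigma$ and set

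$$Y_i=\varsigma a\cos\big(2\pi(K\phi_i^\top\eta_0+z_i)\big)+\varepsilon_i .$$

Run the estimator, and accept if $\int_0^1\hat f(x)\cos(2\pi Kx)\,dx$ has sign $\varsigma$. Monte Carlo integration finds this integral within $a/10$ in polynomial time, with probability tending to one.

If the $z_i$ are uniform, the data are independent of $\varsigma$. The acceptance probability is then at most $1/2$.

Under (3.10), put $\eta=\eta_0+\tau_0Ow$. Given $(H,\rho)$, the vector $(\eta-\rho v)/\tau$ is uniform on the unit sphere of $v^\perp$. Thus $(\eta,H)$ has the law used in Lemma 3.4, and it is independent of $\Phi$. Moreover,

$$K\phi_i^\top\eta_0+z_i=K\phi_i^\top\eta+e_i/n\pmod1 .$$

Removing the terms $e_i/n$ changes the law of the data by $O(n^{-1/2})$ in total variation. So the data are within $o(1)$ of the Gaussian model with $f(x)=\varsigma a\cos(2\pi Kx)$.

When $\|\hat f-f\|\le a/2$, the integral differs from $\varsigma a/2$ by at most $a/(2\sqrt2)$, and its computed sign is correct. The acceptance probability is therefore at least $2/3-o(1)$. This contradicts (L). □

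### 3.9 Proof of Proposition 2.5

Take the Gaussian model in which each of the two errors has half the variance of $\varepsilon_i'$. Then $Y_i+Z_i$ follows (2.1). Both lower bounds therefore carry over.

For the upper bounds, take $Z_i=Y_i'$. Conditions (i)–(iii) hold, since $\mathbb EY'_1X_1\ge1-L\ge1/2$.

Section 3.2 uses only the second moment of the response, and the shift and dilation bounds for $f\gamma$. These bounds also hold for $F\gamma$. So we may estimate $F$, subtract $x$ and truncate, which gives (3.4).

In Section 3.3, use the responses $Y_i'-\phi_i^\top\bar\eta$, $i>m$. Given the first half of the sample, their regression function is
$$g_0(\phi)=f(\phi^\top\eta)+\phi^\top(\eta-\bar\eta).$$
By (3.1), the second term adds only $O(\delta^2)$ to the bound in Lemma 3.3. This gives (3.5). □
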